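# Generating Probability from Graphoids

Claude

*Autonomous unpublished manuscript*

## Abstract

Wilson gave apparently weak conditions under which the independence structure of a generalised conditional probability is a semi-graphoid. We prove that, for continuous uncertainty measures on an atomless space, these conditions characterise Bayesian probability. If the values are totally ordered, then irrelevance is a semi-graphoid exactly when the measure is a rescaling of a unique countably additive conditional probability. No sum rule, product rule or monotonicity is assumed. It follows that Symmetry can replace the product axiom in Cox's theorem. If the values have $d$ coordinates, the measure is a function of a vector measure of dimension at most $d$. Given a negation rule, there are exactly four kinds of calculus with values in the plane.

## 1 INTRODUCTION

The graphoid properties [Dawid, 79; Pearl, 88] are usually regarded as a small qualitative fragment of probability theory. They do not imply all the laws of probabilistic independence [Studený, 92], and the set of those laws is undecidable [Li, 2023]. [Wilson, 94] asked why probability satisfies them, in the hope of finding other theories which do. He showed that Symmetry and a coherence condition suffice to give a semi-graphoid. He also remarked that natural conditions for Symmetry were surprisingly hard to find, and asked for further examples, particularly ones whose values are not totally ordered.

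This paper explains the difficulty by proving a converse. Suppose that $\rho(A|B)$ lies in a totally ordered set and varies continuously with the events $A$ and $B$ of an atomless space. If irrelevance is a semi-graphoid, then
$$\rho(A|B)=\varphi(P(A|B))$$
for a unique probability measure $P$, and irrelevance is precisely $P$-independence. In this setting the semi-graphoid axioms therefore generate the sum rule, the product rule, countable additivity and every further law of probabilistic independence.

The standard derivations of probability assume some of its arithmetic. [Cox, 46] postulates a product operation, and rigorous versions add a density condition [Paris, 94; Halpern, 99]. Theories of comparative probability postulate ordinal forms of the sum or product rule [Koopman, 40; Villegas, 64; Luce, 68; Suppes and Zanotti, 82]. [Friedman and Halpern, 95; Halpern, 2001] go from abstract sums and products to independence properties. Closest in spirit to our work are [Bolker, 66], which obtains a quotient of measures from averaging and impartiality axioms, and [Chew and Sagi, 2006], which obtains a probability from exchangeability of events in a preference ordering. Neither starts from the graphoid properties.

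Sections 2 and 3 give the definitions and the main theorems. Section 4 shows that fair coins exist, and section 5 uses them to construct a measure. Section 6 treats totally ordered values, including qualitative conditional probability and Cox's theorem. Section 7 treats values which are not totally ordered.

## 2 INDEPENDENCE STRUCTURES

An independence structure $I$ is a set of triples of disjoint sets of variables. We read $I(X,Z,Y)$ as '$Y$ is irrelevant to $X$ given $Z$'. It is a *semi-graphoid* if it has the following properties.

- Trivial Independence: $I(X,Z,\emptyset)$.
- Symmetry: $I(X,Z,Y)$ implies $I(Y,Z,X)$.
- Decomposition: $I(X,Z,YW)$ implies $I(X,Z,Y)$.
- Weak Union: $I(X,Z,YW)$ implies $I(X,ZY,W)$.
- Contraction: $I(X,ZY,W)$ and $I(X,Z,Y)$ imply $I(X,Z,YW)$.

## 3 CONTINUOUS GENERALISED CONDITIONAL PROBABILITY

### 3.1 THE BASIC DEFINITIONS

An *atomless frame* is a set $\Omega$ with a $\sigma$-algebra of events and a proper $\sigma$-ideal of *impossible* events, such that some measurable $\tau:\Omega\to[0,1]$ has all its level sets impossible. No measure is given. The other events are *possible*, and events which differ by an impossible event are identified.

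We write $AB$ for intersection, $\bar A$ for complement and $A+B$ for disjoint union. We write $A_k\to A$ if the indicator functions converge outside an impossible event. Any disjoint sequence tends to $\emptyset$. If $A_k\to A$ and $A$ is possible, then $A_k$ is possible for all large $k$.

Let $D=D_1\times\cdots\times D_d$, where each $D_j$ is a totally ordered set with its order topology, and let $0$ be a distinguished element of $D$. A *continuous generalised conditional probability* (continuous GCP) assigns a value $\rho(A|B)\in D$ to each event $A$ and possible event $B$, so that

(G1) $\rho(A|B)=\rho(AB|B)$;

(G2) $\rho(A|B)=0$ if and only if $AB$ is impossible;

(G3) if $A_k\to A$, $B_k\to B$ and $B$ is possible, then $\rho(A_k|B_k)\to\rho(A|B)$.

The $j$th coordinate of $\rho$ is written $\rho_j$. A *variable* is a measurable function on $\Omega$ with finitely many values. On each finite family of variables, $\rho$ gives a full GCPP in the sense of [Wilson, 94].

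### 3.2 INDEPENDENCE STRUCTURES OF GCPS

We use Wilson's two definitions, with $x,y,y',z$ ranging over the values of $X,Y,Y,Z$.

$I_\rho(X,Z,Y)$ holds if $\rho(x|yz)=\rho(x|z)$ whenever $yz$ is possible.

$I'_\rho(X,Z,Y)$ holds if $\rho(x|yz)=\rho(x|y'z)$ whenever $yz$ and $y'z$ are possible.

These structures are said to have a property if they have it on every finite family of variables. Wilson calls $\rho$ *weakly conditional-coherent* if $I_\rho=I'_\rho$.

It helps to restate this in terms of events. A *row* is a tuple $r=(r_1,\dots,r_k)$ of disjoint events whose union $E$ is possible. Its *profile* is
$$[r]=(\rho(r_1|E),\dots,\rho(r_k|E)).$$
Rows are *disjoint* if their unions are. Sums of disjoint rows, and intersections $ry$ with an event $y$, are taken entrywise. A *table* is an array of disjoint events in which each row and each column has a possible union. Consider two conditions.

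**(S)** The rows of a table have a common profile if and only if its columns do.

**(C)** If finitely many disjoint rows have a common profile, then their sum has that profile.

Symmetry of $I'_\rho$ is equivalent to (S), and weak conditional-coherence is equivalent to (C). In one direction, each possible $z$ gives the table of events $xyz$, after impossible rows and columns are deleted. In the other, given a table, let $Z$ indicate its union and let $X$ and $Y$ be the column and row indices, each with one extra value outside the table.

By (G2), rows with a common profile have their impossible entries in the same positions. We delete such positions without comment.

### 3.3 THE REPRESENTATION THEOREMS

### Theorem 1

Let $\rho$ be a continuous GCP on an atomless frame, with totally ordered values ($d=1$). The following are equivalent.

(i) $I'_\rho$ is a semi-graphoid.

(ii) $\rho$ is weakly conditional-coherent and $I_\rho$ satisfies Symmetry.

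(iii) $\rho(A|B)=\varphi(P(A|B))$, where $P$ is a countably additive probability whose null events are the impossible events, and $\varphi:[0,1]\to D$ is continuous with
$$\varphi(s)\neq\varphi(t)\quad\text{whenever } s\ne t \text{ and } s+t\le1. \tag{1}$$

When these hold, $P$ and $\varphi$ are unique, and $I_\rho=I'_\rho$ is conditional independence under $P$.

Condition (ii) is the hypothesis of Wilson's Proposition 2(i). Condition (1) cannot be strengthened to injectivity, since $\varphi(t)=\min(1,2t)$ satisfies it.

### Theorem 2

Let $\rho$ be a continuous GCP on an atomless frame, with $d$ arbitrary, and suppose that $I'_\rho$ is a semi-graphoid. Then there is a countably additive measure $m$, whose values span $\mathbb R^n$ for some $n$ with $1\le n\le d$, such that

(i) $m(A)=0$ if and only if $A$ is impossible;

(ii) for disjoint possible $a,b$, we have $\rho(a|a+b)=\rho(b|a+b)$ if and only if $m(a)=m(b)$;

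(iii) $\rho(A|B)=\Phi(m(AB),m(B))$ for a function $\Phi$ with $\Phi(tv,tw)=\Phi(v,w)$ for all $t>0$.

The measure $m$ is unique up to an invertible linear map.

We call $n$ the *rank* of $\rho$. The bound $n\le d$ is attained by $\rho(A|B)=(P_1(A|B),\dots,P_d(A|B))$, where the $P_j$ are linearly independent atomless probabilities with the same null events.

## 4 CONDITIONAL COHERENCE AND FAIR COINS

### 4.1 INDEPENDENT VARIABLES EXIST

The graphoid properties could hold almost vacuously if $\rho$ had few independences. We first show that continuity prevents this.

We use the Borsuk–Ulam theorem in the following form. *If $O_1,\dots,O_N$ are open subsets of the sphere $S^N$ with $O_j\cap(-O_j)=\emptyset$, then for some $s$ neither $s$ nor $-s$ lies in any $O_j$.* This follows by applying the usual statement to the $N$ functions $\mathrm{dist}(s,S^N\setminus O_j)$. The method of the next proof is that used for additive measures in [Hobby and Rice, 65; Alon and West, 86].

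### Proposition 1

For any continuous GCP and any row $r$ with union $E$, there is an event $y$ such that $Ey$ and $E\bar y$ are possible, $\rho(y|E)=\rho(\bar y|E)$ and $[ry]=[r\bar y]$.

*Proof.* Let $r$ have length $k$, and put $N=d(k+1)$. For $s\in S^N$, cut $[0,1]$ into consecutive intervals of lengths $s_0^2,\dots,s_N^2$. Let $y_s$ be the event that $\tau$ lies in an interval with $s_i>0$. Since level sets of $\tau$ are impossible, $y_s$ is continuous in $s$ and $y_{-s}=\bar y_s$.

For $j\le d$ and $i\le k$ consider the sets
$$\{s:\rho_j(y_s|E)>\rho_j(y_{-s}|E)\},$$
$$\{s: Ey_s,\ Ey_{-s}\text{ are possible and }\rho_j(r_i|Ey_s)>\rho_j(r_i|Ey_{-s})\}.$$
These $N$ sets are open by (G3), and none contains an antipodal pair. Choose $s$ so that $s$ and $-s$ avoid them all, and put $y=y_s$. Then $\rho(y|E)=\rho(\bar y|E)$. By (G2) both $Ey$ and $E\bar y$ are possible, and hence $[ry]=[r\bar y]$. ∎

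### Proposition 2

For a continuous GCP, $I'_\rho$ is a semi-graphoid if and only if (S) and (C) hold.

*Proof.* Sufficiency is due to Wilson. Trivial Independence and Weak Union always hold for $I'_\rho$, Contraction always holds for $I_\rho$, and (C) gives both $I_\rho=I'_\rho$ and Decomposition.

Conversely, suppose that $I'_\rho$ is a semi-graphoid. Then (S) holds. Take $W$ to be a row index and $Y$ a grouping of the rows. Decomposition and Contraction then give, respectively, these facts about disjoint rows.

(a) If several rows have a common profile, then so does the sum of all but one of them, and it is the same profile.

(b) If $[b']=[b'']$ and $[b'+b'']=[a]$, then $[b']=[a]$.

Let $a,b$ be disjoint rows with $[a]=[b]$. By Proposition 1, $b=b^1+c^1$ with $[b^1]=[c^1]$, and by (b) this profile is $[a]$. Split $c^1$ in the same way, and continue. For each $k$ we obtain $b=b^1+\dots+b^k+c^k$, with every term of profile $[a]$.

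By (a), the row $a+b$ with $b^k$ removed has profile $[a]$. The $b^k$ are disjoint, so they tend to $\emptyset$, and (G3) gives $[a+b]=[a]$. Induction on the number of rows gives (C). ∎

For the rest of sections 4 and 5 we assume (S) and (C).

### 4.2 FAIR COINS

For disjoint events write $a\sim b$ if both are impossible or $\rho(a|a+b)=\rho(b|a+b)$. By (G2), $a\sim\emptyset$ only if $a$ is impossible. By (G3), the relation $\sim$ is preserved under limits.

A *coin* for a finite algebra $\mathcal F$ of events is an event $y$ with $y\sim\bar y$ and $[Ay,A\bar y]=[y,\bar y]$ for every possible $A\in\mathcal F$. A coin for a list of events is a coin for the algebra they generate. If $y$ is a coin then so is $\bar y$.

### Proposition 3

(i) Every finite algebra $\mathcal F$ has a coin $y$.

(ii) If $y$ is a coin for $\mathcal F$, $r$ is a row in $\mathcal F$ and each $y_i$ is $y$ or $\bar y$, then $[r_1y_1,\dots,r_ky_k]=[r]$. In particular, for disjoint $a,b\in\mathcal F$, we have $a\sim b$ if and only if $ay_1\sim by_2$.

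(iii) All rows $(a,b)$ with $a\sim b$ have the same profile.

(iv) If $r,s$ are disjoint rows with $r_i\sim s_i$ for all $i$, then $[r]=[s]$ and $\sum r_i\sim\sum s_i$.

(v) If $y$ is a coin for $\mathcal F$, and $z$ is a coin for $\mathcal F$ and $y$, then $y$ is a coin for $\mathcal F$ and $z$.

*Proof.* (i) Apply Proposition 1 to the row of possible atoms $f$ of $\mathcal F$. By (S), the columns $(fy,f\bar y)$ have a common profile. By (C), all their sums have that profile.

(ii) The table with rows $(r_iy_i)_i$ and $(r_i\bar y_i)_i$ has columns of profile $[y,\bar y]=[\bar y,y]$. Apply (S) and then (C).

(iii) Let $y$ be a coin for $a,b$. By (ii), the rows $(ay,by)$ and $(b\bar y,a\bar y)$ have the same profile. By (S) and (C), the first column has the same profile as the sum of the columns. Hence
$$[a,b]=[ay,b\bar y]=[(a+b)y,(a+b)\bar y]=[y,\bar y].$$
For two such rows, use a coin for all four events.

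(iv) The columns $(r_i,s_i)$ have a common profile by (iii). Now (S) gives the first claim and (C) the second.

(v) An event of the larger algebra has the form $E=Az+B\bar z$ with $A,B\in\mathcal F$. By (ii), $Ayz\sim A\bar yz$ and $By\bar z\sim B\bar y\bar z$. So $Ey\sim E\bar y$ by (iv), which suffices by (iii). ∎

### 4.3 EVENTS OF EQUAL SIZE

Coins let us compare events which overlap. Define $A\equiv B$ if $Ay\sim B\bar y$, where $y$ is a coin for $A,B$.

This does not depend on the coin. Given two choices $y,y'$, let $z$ be a coin for $A,B,y,y'$. Proposition 3(ii) and (v) give
$$Ay\sim B\bar y\iff Ayz\sim B\bar y\bar z\iff Az\sim B\bar z,$$
and the same holds for $y'$.

### Proposition 4

(i) $\equiv$ is an equivalence relation, and agrees with $\sim$ on disjoint events.

(ii) If $A\equiv B$ and $A'\equiv B'$, then $A+A'\equiv B+B'$ whenever both sums are defined.

(iii) If $a\sim a'$, $b\sim b'$ and $a+a'\equiv b+b'$, then $a\equiv b$.

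(iv) $A\equiv B$ if and only if $A\setminus B\sim B\setminus A$. Consequently $\equiv$ is preserved under limits, and $A+E\equiv B+E$ implies $A\equiv B$.

*Proof.* In each part $y$ is a coin for all the events named.

(i) Only transitivity is not immediate from Proposition 3. Suppose $A\equiv B\equiv E$. If one of these is impossible then all are, so assume they are possible. Let $z$ be a coin for $A,B,E,y$. Then $Ayz\sim B\bar yz$ and $E\bar y\bar z\sim By\bar z$, and these four events are disjoint. By Proposition 3(ii) and (iv),
$$[Ay,E\bar y]=[Ayz,E\bar y\bar z]=[B\bar yz,By\bar z]=[B\bar y,By].$$
Thus $Ay\sim E\bar y$.

(ii) This follows from Proposition 3(iv).

(iii) Since $a'y\sim a\bar y$, we have $(a+a')y\equiv ay+a\bar y=a$. Likewise $(b+b')\bar y\equiv b$. Finally $(a+a')y\sim(b+b')\bar y$ by hypothesis.

(iv) Put $a=A\setminus B$, $b=B\setminus A$ and $c=AB$. If $a\sim b$ then $A\equiv B$ by (ii).

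Conversely, suppose $a+c\equiv b+c$. We have $(a+c)y\equiv(b+c)\bar y$, and $ey\equiv e\bar y$ for $e=a,b,c$. Therefore $ay+cy\equiv by+cy$ and $a\bar y+cy\equiv b\bar y+cy$. It follows that
$$a+cy=ay+cy+a\bar y\ \equiv\ by+cy+a\bar y\ \equiv\ by+cy+b\bar y=b+cy.$$
In the same way $a+c\bar y\equiv b+c\bar y$.

Set $c\bar y$ aside and repeat the argument with $cy$ in place of $c$. This produces disjoint events $e_1,e_2,\ldots\subseteq c$ with $a+e_k\equiv b+e_k$. Halving once more, with a coin $z_k$ for $a,b,e_k$, gives $a+e_kz_k\sim b+e_k\bar z_k$. Since $e_k\to\emptyset$, we obtain $a\sim b$. ∎

## 5 CONSTRUCTING THE MEASURE

### 5.1 LOTTERIES

Some axiom systems postulate an auxiliary uniform variable [DeGroot, 70]. Here we can construct one.

Given a finite algebra $\mathcal F$, choose $z_1,z_2,\dots$ so that $z_k$ is a coin for $\mathcal F,z_1,\dots,z_{k-1}$. We call $u=\sum_k2^{-k}1_{z_k}$ a *lottery* for $\mathcal F$. Its *cells* of level $k$ are the $2^k$ atoms generated by $z_1,\dots,z_k$.

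Let $e_1\supseteq e_2\supseteq\cdots$ be cells of successive levels. Then $e_k\sim e_{k-1}\setminus e_k$, and the latter events are disjoint. So $\bigcap e_k\sim\emptyset$. A number has at most two binary expansions, so every level set of $u$ is impossible. The cells are therefore the events that $u$ lies in the dyadic intervals.

Take two cells $e,e'$ of the same level, possibly from different lotteries for algebras containing $A$. Induction on the level, using Proposition 4(iii), gives
$$Ae\equiv Ae'. \tag{2}$$

For $\mathcal F$-measurable $g:\Omega\to[0,1]$ put $\langle g\rangle=\{u<g\}$. For a fixed lottery, this event depends continuously on the finitely many values of $g$. We need two facts:

- The $\equiv$-class of $\langle g\rangle$ does not depend on $\mathcal F$ or $u$.
- If $g,h\ge0$ are $\mathcal F$-measurable and $g+h\le1$, then $\{h\le u<h+g\}\equiv\langle g\rangle$.

For functions with dyadic values, both follow by adding instances of (2), over the level sets of $g$ and the atoms of $\mathcal F$ respectively. The general case follows by rounding down and using Proposition 4(iv).

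The next step resembles the embedding of a mixture space in a vector space [Hausner, 54]. A *simple* function is a measurable real function with finitely many values.

### Proposition 5

There is a linear map $m$ from the simple functions onto a real vector space $V$ such that, writing $m(A)$ for $m(1_A)$,

(i) $m(A)=m(B)$ if and only if $A\equiv B$;

(ii) $m(\langle g\rangle)=m(g)$ for $0\le g\le1$;

(iii) $m(g)\ne0$ if $g\ge0$ and $\{g>0\}$ is possible.

*Proof.* For simple functions with values in $[0,1]$, write $g\approx g'$ if $\langle g\rangle\equiv\langle g'\rangle$. Provided all sums are at most 1, the two facts above and Proposition 4 give:

(a) $g\approx g'$ and $h\approx h'$ imply $g+h\approx g'+h'$;

(b) $g+h\approx g'+h$ implies $g\approx g'$;

(c) for $0<t\le1$, we have $g\approx g'$ if and only if $tg\approx tg'$.

In (c), the forward direction holds for $t=1/2$ by Proposition 4(iii), then for dyadic $t$ by (a), and then for all $t$ by taking limits. For the reverse direction, scale down to $g/k\approx g'/k$ for an integer $k\ge1/t$, and add $k$ copies.

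Let $V_0=\{c(g-g'):c>0,\ g\approx g'\}$. By (a) and (c), $\approx$ respects convex combinations, so $V_0$ is a linear subspace. Let $m$ be the quotient map by $V_0$.

Suppose that $g,g'$ have values in $[0,1]$ and $g-g'=c(h-h')$ with $h\approx h'$. For small $\varepsilon>0$,
$$\varepsilon g+\varepsilon ch'=\varepsilon g'+\varepsilon ch\approx\varepsilon g'+\varepsilon ch',$$
so $g\approx g'$ by (b) and (c). Thus $m(g)=m(g')$ if and only if $g\approx g'$.

Since $\langle1_A\rangle=A$, this proves (i) and (ii). For (iii), scale $g$ into $[0,1]$. Then $\langle g\rangle$ contains $Ae$ for some possible $A\in\mathcal F$ and some cell $e$. So it is possible, and hence not equivalent to $\emptyset$. ∎

### 5.2 DIMENSION AND COUNTABLE ADDITIVITY

### Proposition 6

The dimension of $V$ is at most $d$, and $m$ is countably additive.

*Proof.* Suppose $\dim V>d$. Among the atoms of some finite algebra there are then events $f_0,\dots,f_d$ with linearly independent measures. Fix a lottery, and for $s\in S^d$ put
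$$a_s=\Big\langle\sum_i\max(s_i,0)\,1_{f_i}\Big\rangle .$$
The events $a_s$ and $a_{-s}$ are disjoint, have a possible union $E_s$, and vary continuously with $s$. Apply the Borsuk–Ulam theorem to the $d$ sets $\{s:\rho_j(a_s|E_s)>\rho_j(a_{-s}|E_s)\}$. We obtain $s$ with $a_s\sim a_{-s}$. This gives $\sum s_im(f_i)=0$, a contradiction.

Now let $A_k$ decrease to $\emptyset$. We must show that $m(A_k)\to0$. The spaces spanned by $\{m(B):B\subseteq\bar A_k\}$ increase with $k$, so they equal a fixed space $W$ for all $k\ge k_0$. Choose disjoint $f_1,\dots,f_p\subseteq\bar A_{k_0}$ whose measures form a basis of $W$, and use the maximum norm in this basis. We claim:

($*$) If $B_l\subseteq A_{k_0}$, $B_l\to B$, and the vectors $m(B_l)$ lie in the unit ball of $W$ and tend to $w$, then $m(B)=w$.

For $v$ in the unit ball put $a_v=\langle\sum\max(v_i,0)1_{f_i}\rangle\subseteq\bar A_{k_0}$, using a fixed lottery. With $v=m(B_l)$ we have $B_l+a_{-v}\equiv a_v$. In the limit $B+a_{-w}\equiv a_w$, which proves ($*$).

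For $l\ge k\ge k_0$, the vector $m(A_k\setminus A_l)$ lies in $W$. Put $\delta_k=\sup_{l\ge k}\|m(A_k\setminus A_l)\|$, and suppose that $\delta_k\not\to0$. Then for some $\varepsilon\in(0,1]$ and infinitely many $k$, one of these vectors has norm at least $\varepsilon$. By Proposition 5(ii), we can shrink the corresponding event to an event $B_k\subseteq A_k$ whose measure lies in $W$ and has norm exactly $\varepsilon$. Along a subsequence $m(B_k)\to w\ne0$, while $B_k\to\emptyset$. This contradicts ($*$).

So $\delta_k\to0$. For fixed large $k$, we have $A_k\setminus A_l\to A_k$ as $l\to\infty$. Applying ($*$) to a subsequence gives $m(A_k)\in W$ and $\|m(A_k)\|\le\delta_k$. ∎

### Proof of Theorem 2

By Proposition 2, the construction above applies. Propositions 4, 5 and 6 give $m$, the bound on $n$, and parts (i) and (ii).

For (iii) it suffices to show that $[r]=[s]$ whenever $m(s_i)=t\,m(r_i)$ for all $i$, where $0<t\le1$. If $t=1$, take a coin $y$ for both rows. Then $r_iy\sim s_i\bar y$, so Proposition 3 gives $[r]=[ry]=[s\bar y]=[s]$.

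In general, take a lottery $u$ for $r$. For every cell $e$ we have $[re]=[r]$. So the row $r\{u<t\}$ has profile $[r]$, for dyadic $t$ by (C), and for all $t>0$ by (G3). Its entries have measures $t\,m(r_i)$, so the case $t=1$ applies.

For uniqueness, let $m'$ be another countably additive measure satisfying (i) and (ii). By Proposition 4(iv), $m'(A)=m'(B)$ if and only if $A\equiv B$. From (2) and countable additivity, $m'(\langle g\rangle)=\int g\,dm'$. Hence integration against $m'$ has kernel $V_0$, and $m'$ is an invertible linear image of $m$. ∎

## 6 TOTALLY ORDERED VALUES

### 6.1 THE CHARACTERISATION OF PROBABILITY

### Proposition 7

If $\rho$ in Theorem 2 has rank one, then it has the form in Theorem 1(iii), whatever the value of $d$.

*Proof.* If $m(A)>0>m(B)$, then some convex combination $g$ of $1_A$ and $1_B$ has $m(g)=0$, contrary to Proposition 5(iii). So $P=m/m(\Omega)$ is a probability. By Theorem 2(iii), $\rho(A|B)=\varphi(P(A|B))$, where $\varphi(t)=\rho(\{u<t\}|\Omega)$ for a lottery $u$. This function is continuous by (G3).

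Suppose that $\varphi(s)=\varphi(t)$ with $s<t$ and $s+t\le1$. By (G2), $s>0$. Partition $\Omega$ into events $a,b,c$ of probabilities $s,t,1-s-t$, and take a coin $y$ for them. The rows $(ay,by,cy)$ and $(b\bar y,a\bar y,c\bar y)$ have the same profile. By (S), so do the columns.

Now apply (S) to the first two columns alone. This gives $[a,b]=[b,a]$, and hence $s=t$, a contradiction. ∎

### Proof of Theorem 1

Proposition 2 shows that (i) and (ii) are equivalent. Theorem 2 and Proposition 7 show that they imply (iii).

Assume (iii), and let $p\neq q$ be probability vectors with $\varphi(p_i)=\varphi(q_i)$ for all $i$. They differ in at least two positions, and in each such position $p_i+q_i>1$ by (1). This contradicts $\sum(p_i+q_i)=2$.

So two rows have the same profile exactly when they have the same conditional probabilities. Both independence structures are therefore that of $P$, and (i) holds. Moreover $P$ satisfies Theorem 2(i) and (ii), so it is unique, and hence so is $\varphi$. ∎

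### 6.2 QUALITATIVE CONDITIONAL PROBABILITY

Wilson asked which axioms should be added to his qualitative theory, and how it relates to comparative probability. For continuous total orderings there is a complete answer.

### Corollary 1

Let $\preceq$ be a total preorder on the pairs $A|B$, with $B$ possible, in an atomless frame. Write $\simeq$ for its symmetric part and $\prec$ for its strict part. Suppose that

(i) $A|B\simeq AB|B$, and $A|B\simeq\emptyset|\Omega$ exactly when $AB$ is impossible;

(ii) $A|\Omega\prec A'|\Omega$ whenever $A\subseteq A'$ and $A'\setminus A$ is possible;

(iii) if $A_k\to A$ and $B_k\to B$, then any strict comparison of $A|B$ with a fixed pair holds eventually for $A_k|B_k$.

Then Wilson's structure $I'_\simeq$ is a semi-graphoid if and only if $\preceq$ is the ordering of the numbers $P(A|B)$ for a countably additive probability $P$.

*Proof.* Let $\rho(A|B)$ be the equivalence class of $A|B$, so that $I'_\simeq=I'_\rho$. This is a continuous GCP by (i) and (iii). Apply Theorem 1, noting that (ii) makes $\varphi$ strictly increasing. ∎

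### 6.3 COX'S THEOREM WITHOUT THE PRODUCT AXIOM

Say that $\rho$ has a *negation rule* if $\rho(\bar A|B)=\nu(\rho(A|B))$ for some function $\nu$. This is one of Cox's two functional axioms. Symmetry alone can replace the other.

### Theorem 3

Let $\rho$ be a continuous GCP on an atomless frame, with totally ordered values and a negation rule. If $I'_\rho$ satisfies Symmetry, then $\rho(A|B)=\varphi(P(A|B))$ with $P$ a countably additive probability and $\varphi$ continuous and strictly monotone.

*Proof.* In the representation of Theorem 1, a negation rule makes $\varphi$ injective. Indeed, $\varphi(s)=\varphi(t)$ gives $\varphi(1-s)=\varphi(1-t)$, and (1) applies to one of these equations. A continuous injection of $[0,1]$ into $D$ is strictly monotone. So it suffices to prove (C) for two disjoint rows $a,b$ with $[a]=[b]$.

Write $1$ for $\nu(0)$, the common value of all $\rho(B|B)$. This settles rows of length one, so let the length be $k\ge2$, with all entries possible. Reversing the order if necessary, assume $0<1$. For disjoint possible $e,f$, the path $s\mapsto\rho(e\,|\,e+f\{\tau<s\})$ starts at 1 and avoids 0. Hence $\rho(e|e+f)>0$.

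*Case 1: the complement of the two rows is possible.* Using Proposition 1, split this complement into possible events $e_1,\dots,e_k$. Put $t=\min_i\rho(e_i|e_i+a_i)>0$. By connectedness there are events $c_i=e_i\{\tau<s_i\}$ with $\rho(c_i|c_i+a_i)=t$.

By the negation rule, the columns $(a_i,c_i)$ have a common profile. So $[c]=[a]=[b]$ by (S), and hence the columns $(a_i,b_i,c_i)$ have a common profile. By the negation rule again, so do the columns $(a_i+b_i,c_i)$. Now (S) gives $[a+b]=[c]=[a]$.

*Case 2: the two rows exhaust $\Omega$.* Each $a_i+b_i$ is an atomless frame in which (C) holds, by Case 1. On that frame Theorem 1 gives $\rho=\varphi_i\circ P_i$, where $\varphi_i$ is an increasing homeomorphism onto the interval from 0 to 1 in $D$.

By (S), $t=\rho(b_i|a_i+b_i)$ does not depend on $i$. Choose values $t_l>0$ increasing strictly to $t$, and events $b^l_i=b_i\{\tau<s_{il}\}$ with $\rho(b_i^l|a_i+b_i^l)=t_l$. Then $b_i^l$ increases to $b_i$, and $b_i\setminus b_i^l$ is possible.

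The negation rule and (S) give $[b^l]=[a]$. So $[a+b^l]=[a]$ by Case 1, and $[a+b]=[a]$ in the limit. ∎

### Examples

Neither Symmetry, coherence nor continuity can be dropped from Theorem 1. Let $\mu$ be Lebesgue measure on $[0,1]$.

*Coherence without Symmetry.* Let $\mu'$ have density 1 on the left half of the interval and 2 on the right half, and put
$$\rho(A|B)=\frac{\mu(AB)}{\mu(AB)+\mu'(\bar AB)}.$$
The equation $\rho(A|B)=t$ is additive in $B$, so (C) holds. Pairs $a\sim b$ have value $1/2$ in the left half and $1/3$ in the right half. By Proposition 3(iii), (S) fails.

*Symmetry without coherence.* Put $\rho(A|B)=\mu(A|B)^{\max(1,\,2\mu(AB))}$. To check (S), we need only consider tables with at least two rows and two columns, all entries possible, and one entry of measure greater than $1/2$. The profiles of that entry's row and column sum to less than 1, while all other profiles sum to 1. So both sides of (S) are false. But (C) fails for two rows, each with measures $(0.4,0.1)$.

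*Discontinuous calculi.* Put $\rho(A|B)=1$ if $\mu(AB)>0$, and $0$ otherwise. This is one of Wilson's consistency functions. It satisfies (S) and (C), but not (G3).

## 7 VALUES WHICH ARE NOT TOTALLY ORDERED

Theorem 1 shows that a new continuous calculus must give up total ordering. Passing to intervals is not enough. Suppose that $\rho=(\rho_1,\rho_2)$ consists of lower and upper probabilities, with $\rho_2(A|B)=1-\rho_1(\bar A|B)$. Then $a\sim b$ is a single equation in $\rho_1$. Under the hypotheses of Theorem 2, the proof of Proposition 6 gives rank one, so $\rho$ is again a function of a single conditional probability.

When the rank is as large as possible, a negation rule forces a multiplication on the values.

### Theorem 4

In Theorem 2, suppose that $D=\mathbb R^d$, and that $\rho$ has rank $d$ and a negation rule. Then $V=\mathbb R^d$ can be made a commutative, associative, unital real algebra in which $m(B)$ is invertible for each possible $B$, and
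$$\rho(A|B)=\varphi\big(m(AB)/m(B)\big)$$
for an injective function $\varphi$.

*Proof.* Let $K$ be the set of vectors $m(g)$ with $g\ge0$ simple and $\{g>0\}$ possible. It is a convex cone spanning $V$. Its interior $K^\circ$ is non-empty, and $K+K^\circ\subseteq K^\circ$.

Up to a common positive factor, any finite list of vectors in $K$ consists of the measures of disjoint events: scale the functions down and stack events of the form $\{h\le u<h+g\}$. If $v,w\in K$ are represented in this way by $a,b$, write $v:w$ for $\rho(a|a+b)$. This is well defined by Theorem 2(iii). By the negation rule it determines $[a,b]$. We therefore have the following rules.

(R1) If $v:w=v':w'$, then $v:v'=w:w'$. This is (S).

(R2) Each level set of $v:w$ is a convex cone. This follows from (C) and homogeneity.

(R3) If $v:w=v':w$, then $v=v'$. This follows from (R1) and Theorem 2(ii).

(R4) If $v:w=v':w'$ and $\lambda>0$, then $(v+\lambda w):w=(v'+\lambda w'):w'$. Apply (R1), (R2) and (R1).

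Suppose $v$ and $w$ are non-zero non-negative combinations of a fixed finite subset of $K$. Using one lottery and (G3), we see that $v:w$ is continuous in the coefficients. In particular it is continuous on $K^\circ\times K^\circ$.

*Step 1: level sets are linear.* Let $L$ be the level set of $(v,w)$ in $K^\circ\times K^\circ$. By (R3) and invariance of domain, $H(x)=x:w$ is a homeomorphism from $K^\circ$ onto an open subset of $\mathbb R^d$.

Take a small closed ball centred at $v$. For $w'$ near $w$, the map $G(x)=H^{-1}(x:w')$ is defined on the ball and moves each point by less than its radius. Brouwer's fixed point theorem, applied to $v+x-G(x)$, gives $x$ with $G(x)=v$. So every $w'$ near $w$ is the second coordinate of a point of $L$.

By (R2) and (R3), $L$ is the graph of an additive, positively homogeneous map on a cone with non-empty interior. This map extends uniquely to a linear map $T$. Thus $L$ lies in the convex set
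$$\Gamma_T=\{(Tx,x):x,\,Tx\in K^\circ\}.$$
It is closed in $\Gamma_T$ by continuity. It is open in $\Gamma_T$ by the previous paragraph, applied at each of its points. So $L=\Gamma_T$.

Call the maps $T$ arising in this way *multipliers*. If $T$ is a multiplier and $\lambda>0$, then (R4) puts an open part of the graph of $T+\lambda\,\mathrm{id}$ in one level set. So that map is also a multiplier.

*Step 2: multipliers commute.* Let $T,T'$ be multipliers and let $x\in K^\circ$. Adding large multiples of the identity does not change their commutator, so we may assume that $Tx$, $T'x$, $TT'x$ and $T'Tx$ lie in $K^\circ$. Then $TT'x:T'x=Tx:x$. By (R1),
$$TT'x:Tx=T'x:x=T'Tx:Tx.$$
So $TT'x=T'Tx$ by (R3), and hence $TT'=T'T$.

Let $\mathcal A$ be the commutative unital algebra generated by the multipliers, and fix $e\in K^\circ$. The linear map $T\mapsto Te$ from $\mathcal A$ to $V$ is onto, since its image contains $K^\circ$. It is injective, since $Te=0$ implies $TV=T\mathcal Ae=\mathcal ATe=0$. Identify $V$ with $\mathcal A$, so that $e=1$. Every $s\in K^\circ$ is then a multiplier.

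*Step 3: ratios are quotients.* If $s\in K^\circ$ and $w,sw\in K$, then
$$sw:w=s:1. \tag{3}$$
Indeed, $(sw+\delta s,\ w+\delta1)\in\Gamma_s$ for $\delta>0$, and we may let $\delta\to0$.

Suppose $w\in K$ and $wz=0$. Apply (3) with $s=1+\varepsilon z$ for small $\varepsilon>0$, and with $s=1$. This gives $(1+\varepsilon z):1=1:1$, so $z=0$. Hence every $w\in K$ is invertible.

Suppose $v:w=v':w'$. For large $\lambda$, (R4) and (3) give $(v/w+\lambda):1=(v'/w'+\lambda):1$. So $v/w=v'/w'$.

Conversely, fix $q\in V$, and let $w,w'$ lie in the convex set $\{x\in K:qx\in K\}$. If $w'$ is near $w$, then $s=w'/w$ lies in $K^\circ$. By (3), $qw':qw=w':w$, and by (R1), $qw':w'=qw:w$. So $qw:w$ is locally constant on this convex set, and hence constant.

Thus $v:w$ determines, and is determined by, $v/w$, or equivalently $v/(v+w)$. The two remaining quotients, 0 and 1, occur exactly when $\rho(A|B)$ is $0$ and $\nu(0)$ respectively. ∎

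### Corollary 2

Let $\rho$ be a continuous GCP on an atomless frame, with values in $\mathbb R^2$ and a negation rule. Then $I'_\rho$ is a semi-graphoid if and only if $\rho(A|B)$ is an injective function of $m(AB)/m(B)$, where $m$ is a countably additive measure, invertible on possible events, with values in one of the following:

(i) $\mathbb R$, giving a single conditional probability;

(ii) $\mathbb R\times\mathbb R$, giving a pair of conditional probabilities;

(iii) the dual numbers $\mathbb R[\varepsilon]/(\varepsilon^2)$, giving a conditional probability together with its derivative under a perturbation of the prior;

(iv) $\mathbb C$, giving a complex conditional measure.

*Proof.* In rank one, use Proposition 7 and the first paragraph of the proof of Theorem 3. In rank two, use Theorem 4. A two-dimensional unital real algebra is $\mathbb R[x]$ modulo a quadratic, so it is one of (ii)–(iv).

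Conversely, in each case the rows of a table have a common profile exactly when
$$m(\text{entry})\,m(\text{table})=m(\text{row})\,m(\text{column})$$
for every entry. This gives (S) and (C). ∎

All four cases occur: on $[0,1]$, take the densities $1$, $(1,2\omega)$, $1+\varepsilon\omega$ and $1+i\omega$. The last three algebras also arise in the derivation of quantum amplitudes in [Goyal *et al.*, 2010]. There, sum and product operations on pairs are postulated. Here both operations are derived.

## 8 DISCUSSION

On one finite set of variables the semi-graphoid axioms are weak. When they are required of every variable on an atomless space, they leave probability as the only continuous, totally ordered calculus, up to rescaling. This accounts for Wilson's difficulty with Symmetry: in the presence of coherence and continuity, any sufficient condition for it must already be strong enough to produce a measure.

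The results have definite limits. Continuity excludes Dempster possibility functions and kappa functions, and the theorems make no claim about a fixed finite frame. We have not treated $I_\rho$ when it differs from $I'_\rho$. Theorem 2 applies in every finite dimension, but for rank at least two we have determined $\Phi$ only under the hypotheses of Theorem 4. A classification without a negation rule remains open.

### References

Alon, N. and West, D. B., 86. The Borsuk–Ulam theorem and bisection of necklaces. *Proc. Amer. Math. Soc.* 98.

Bolker, E. D., 66. Functions resembling quotients of measures. *Trans. Amer. Math. Soc.* 124.

Chew, S. H. and Sagi, J. S., 2006. Event exchangeability: probabilistic sophistication without continuity or monotonicity. *Econometrica* 74.

Cox, R. T., 46. Probability, frequency and reasonable expectation. *Amer. J. Physics* 14.

Dawid, A. P., 79. Conditional independence in statistical theory. *J. Royal Statist. Soc. B* 41.

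DeGroot, M. H., 70. *Optimal Statistical Decisions*. McGraw-Hill.

Friedman, N. and Halpern, J. Y., 95. Plausibility measures: a user's guide. *Proc. UAI*.

Goyal, P., Knuth, K. H. and Skilling, J., 2010. Origin of complex quantum amplitudes and Feynman's rules. *Phys. Rev. A* 81.

Halpern, J. Y., 99. A counterexample to theorems of Cox and Fine. *JAIR* 10.

Halpern, J. Y., 2001. Conditional plausibility measures and Bayesian networks. *JAIR* 14.

Hausner, M., 54. Multidimensional utilities. In *Decision Processes*. Wiley.

Hobby, C. R. and Rice, J. R., 65. A moment problem in $L_1$ approximation. *Proc. Amer. Math. Soc.* 16.

Koopman, B. O., 40. The axioms and algebra of intuitive probability. *Ann. Math.* 41.

Li, C. T., 2023. Undecidability of network coding, conditional information inequalities, and conditional independence implication. *IEEE Trans. Inform. Theory* 69.

Luce, R. D., 68. On the numerical representation of qualitative conditional probability. *Ann. Math. Statist.* 39.

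Paris, J. B., 94. *The Uncertain Reasoner's Companion*. Cambridge University Press.

Pearl, J., 88. *Probabilistic Reasoning in Intelligent Systems*. Morgan Kaufmann.

Studený, M., 92. Conditional independence relations have no finite complete characterization. *Trans. 11th Prague Conference on Information Theory*.

Suppes, P. and Zanotti, M., 82. Necessary and sufficient qualitative axioms for conditional probability. *Z. Wahrsch. verw. Gebiete* 60.

Villegas, C., 64. On qualitative probability $\sigma$-algebras. *Ann. Math. Statist.* 35.

Wilson, N., 94. Generating graphoids from generalised conditional probability. *Proc. UAI*; arXiv:1302.6852.
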